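\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of a deep
recurrent neural network regression estimate\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent\textbf{Abstract}\\
Kohler and Krzy\.zak obtained a rate of convergence for a least squares
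estimate based on deep recurrent neural networks which does not depend on
the memory length $k$ of the model. We give a short proof of this rate, for
the same estimate and under the same assumptions, with $(\log n)^2$ in place
of $(\log n)^6$. The proof includes all the approximation theory it needs.
Beyond textbook facts it uses only Warren's bound on the number of sign
patterns of polynomials. The original formulation needs one correction. The
rate holds for the $L_2$ error, and for prediction at every time more than
$k$ steps after the fitted sample. A counterexample shows that it can fail
at each of the first $k$ steps.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
Kohler and Krzy\.zak (2020) showed that recurrent neural networks can exploit
a recursive structure in a regression function and thereby avoid the curse of
dimensionality. Their proof rests on several substantial results. The
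approximation error is bounded by a theorem of Kohler and Langer (2021) on
very deep networks. The estimation error is bounded by two chaining
inequalities, one from van de Geer (2000) and one from Gy\"orfi et al.\
(2002), together with a peeling argument. The entropy integrals in these
inequalities are controlled by the VC dimension bound of Bartlett et al.\
(2019) and a packing bound for VC classes. In this paper we give a direct
proof which needs none of these results.

\subsection{A regression problem with dependent data}
\label{se1sub2}
Fix $d,k\in\N$ and put $\X=([0,1]^d)^{k+1}$. Any two functions
$g,h:\R^d\times\R\to\R$ define a function $\Phi_{g,h}$ on $\X$ by
\begin{equation}
\label{eqPhi}
z_0=0,\qquad z_t=h(x_t,z_{t-1})\quad(1\le t\le k),\qquad
\Phi_{g,h}(x_{k+1},\dots,x_1)=g(x_{k+1},z_k).
\end{equation}
Let $(X_t)_{t\in\Z}$ and $(\epsilon_t)_{t\in\Z}$ be two independent i.i.d.\
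sequences. The law of $X_t$ is an arbitrary distribution on $[0,1]^d$, and the
real random variables $\epsilon_t$ satisfy
\begin{equation}
\label{eqNoise}
\EXP\{\epsilon_t\}=0\quad\mbox{and}\quad
\EXP\{e^{c_1\epsilon_t^2}\}<\infty\quad\mbox{for some }c_1>0.
\end{equation}
For unknown functions $G$ and $H$ let
\[
m=\Phi_{G,H},\qquad V_t=(X_t,X_{t-1},\dots,X_{t-k}),\qquad
Y_t=m(V_t)+\epsilon_t .
\]
The task is to estimate $m$ from $\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$. The
windows $V_t$ have a common distribution $\PROB_V$, but they overlap and are
therefore dependent.

\subsection{A recurrent neural network estimate}
The networks of Kohler and Krzy\.zak consist of two blocks of constant width
and growing depth. The first block feeds back into itself and plays the role
of $H$. The second plays the role of $G$. The weights are unrestricted and are
fitted by least squares, and the estimate $m_n$ is the fitted network
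truncated at a height of order $\log n$.

\subsection{Main result}
Theorem \ref{th1} states that, if $G$ and $H$ have smoothness $p_G$ and $p_H$
and are Lipschitz continuous in their last argument, then
\[
\EXP\int|m_n-m|^2\,d\PROB_V\le c\cdot(\log n)^2\cdot n^{-\frac{2p}{2p+d+1}},
\qquad p=\min\{p_G,p_H\}.
\]
This is the $L_2$ error which the proof of Kohler and Krzy\.zak (2020) bounds,
there with the factor $(\log n)^6$. Their Theorem 1 is phrased in terms of the
excess prediction error at time $n+1$, which the first step of their proof
equates with the $L_2$ error. These two quantities can differ, because
$V_{n+1}$ overlaps the sample. In fact the inequality at time $n+1$, read
literally, is false (Proposition \ref{pr1}). We prove it at all times $t>n+k$,
and at time $n+1$ when the last $k$ observations are left out of the fit.

Three observations make the proof short.
\begin{enumerate}
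\item The least squares criterion involves only finitely many points. On a
finite set, one ReLU layer executes an instruction ``if \dots\ then \dots''
\emph{exactly}. So it suffices to approximate $G$ and $H$ by short programs,
which may be discontinuous. Cell boundaries need no treatment.
\item A smooth function has a dyadic expansion whose digits come from a fixed
\emph{finite} set of polynomials. A single affine zoom operation locates the
input, accumulates these digits and evaluates the result. No multiplication
network is needed.
\item After rounding, the networks take so few values on the sample that one
symmetrization and one union bound control the noise and the random design
together.
\end{enumerate}

\subsection{Discussion of related results}
The model, the estimate and the rate are due to Kohler and Krzy\.zak. Our
comments concern their preprint of 2020; we have not compared it with the
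journal version of 2023. The passage from feedforward to recurrent networks in
Lemma \ref{le5} follows their Lemmas 4 and 5. Jiao, Wang and Yan (2024) treat
recurrent networks for mixing data and general smooth regression functions.
They also build on existing approximation theorems for feedforward networks.

For networks of fixed width and depth $L$ in dimension $D$, the approximation
rate $L^{-2p/D}$ was found by Yarotsky (2018) for $p\le1$. For higher
smoothness see Yarotsky and Zhevnerchuk (2020), Lu et al.\ (2021), Kohler and
Langer (2021) and Siegel (2023). Nagler (2026) obtains the optimal rate for all
widths and depths with bounded weights, and simplifies several of the standard
components. His construction uses networks for localization, coefficient
retrieval, monomials, products and median smoothing. For i.i.d.\ data and
clipped networks with bounded weights he deduces the minimax rate of Stone
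(1982) without any logarithmic factor, extending Ou and B\"olcskei (2024).
These approximation theorems provide one network which is accurate on a whole
cube. We prove less, since our network depends on the finite set on which it is
evaluated, and this accounts for much of the saving.

The closest earlier construction to ours is the multiscale one of Siegel
(2023). Coding a smooth function by rounded local polynomials goes back to
Kolmogorov and Tikhomirov (1959) and Birman and Solomyak (1967), and evaluating
polynomials by subdivision is classical in geometric design (Lane and
Riesenfeld (1980)). Lemma \ref{le3} is the bit extraction technique of
Bartlett, Maiorov and Meir (1998). Imitating threshold units on a finite set by
means of large weights is familiar from lower bounds on the VC dimension
(Koiran and Sontag (1997)); for networks with true threshold units see Kong et
al.\ (2025). Lemma \ref{le1} is a version of the offset symmetrization of
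Liang, Rakhlin and Sridharan (2015), and Lemma \ref{le6} uses the counting
argument of Goldberg and Jerrum (1995). Splitting a $k$-dependent sample into
independent subsamples goes back at least to Hoeffding (1963). All six lemmas
are proved below.

\subsection{Notation}
We write $\sigma(z)=\max\{z,0\}$, applied componentwise to vectors, and
$T_\beta z$ for the point of $[-\beta,\beta]$ nearest to $z$. The components of
a vector $x$ are $x^{(1)},x^{(2)},\dots$, the indicator of $E$ is $I_E$, and
$\|f\|_{\infty,E}=\sup_{x\in E}|f(x)|$. For $p=q+s$ with $q\in\N_0$ and
$s\in(0,1]$, a function on $\R^D$ is $(p,C)$-smooth if it is $q$ times
continuously differentiable and its partial derivatives of order $q$ are
H\"older continuous with exponent $s$ and constant $C$.

By $\Net(K,L)$ we denote the feedforward networks with $L$ hidden layers of at
most $K$ neurons, that is, the real-valued functions
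$A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$ with affine maps
$A_l$ and intermediate dimensions at most $K$. The relation $a\lesssim b$ means
$a\le c\cdot b$, where $c$ may depend on the model (including $k$) and on
$c_1,c_2,\dots$, but not on $n$.

Estimates are assumed to be measurable. The suprema to which we apply Lemma
\ref{le1} are suprema of Borel functions over a Euclidean parameter. They are
therefore measurable on the completed probability space.

\subsection{Outline of the paper}
Section \ref{se2} defines the estimate, Section \ref{se3} states the results,
and Section \ref{se4} proves the theorem. The counterexample is verified in the
Appendix.

\section{A recurrent neural network estimate}
\label{se2}
We recall the definition of Kohler and Krzy\.zak (2020) in matrix notation.
The network has $L_{n,1}$ layers of $K_{n,1}$ neurons, followed by $L_{n,2}$
layers of $K_{n,2}$ neurons. On the input $(x_{k+1},\dots,x_1)$ it starts from
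$f^{(L_{n,1})}(0)=0$ and computes, for $t=1,\dots,k+1$, the vectors
\begin{align*}
f^{(1)}(t)&=\sigma\Big(W_1\tbinom{1}{x_t}+\bar W_1f^{(L_{n,1})}(t-1)\Big),\\
f^{(L_{n,1}+1)}(t)&=\sigma\Big(W_{L_{n,1}+1}f^{(L_{n,1})}(t)
 +\bar W_2f^{(L_{n,1})}(t-1)\Big),\\
f^{(l)}(t)&=\sigma\Big(W_lf^{(l-1)}(t)\Big)\quad\mbox{for all other layers }l.
\end{align*}
Its output is $w^\top f^{(L_{n,1}+L_{n,2})}(k+1)$. Let $\F_n$ be the set of
functions on $\X$ obtained from arbitrary real weights $W_l$, $\bar W_1$,
$\bar W_2$ and $w$. Let $\tilde m_n$ be any minimizer of
\begin{equation}
\label{eqLS}
\sum_{t=k+1}^n|Y_t-f(V_t)|^2
\end{equation}
over $f\in\F_n$. The estimate is $m_n=T_{\beta_n}\tilde m_n$, where
$\beta_n=c_2\log n$ and $c_2>0$.

\section{Main result}
\label{se3}

\begin{theorem}
\label{th1}
In the model of Subsection \ref{se1sub2}, let $G$ be $(p_G,C_G)$-smooth, let
$H$ be $(p_H,C_H)$-smooth, and assume that for some $C>0$
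\begin{equation}
\label{eqLip}
|G(x,z)-G(x,z')|\le C|z-z'|,\qquad |H(x,z)-H(x,z')|\le C|z-z'|
\end{equation}
for all $x\in\R^d$ and $z,z'\in\R$. Define $m_n$ as in Section \ref{se2} with
$K_{n,1}=\lceil c_3\rceil$, $K_{n,2}=\lceil c_4\rceil$,
\[
L_{n,1}=\Big\lceil c_5\cdot n^{\frac{d+1}{2(2p_H+d+1)}}\Big\rceil
\quad\mbox{and}\quad
L_{n,2}=\Big\lceil c_6\cdot n^{\frac{d+1}{2(2p_G+d+1)}}\Big\rceil .
\]
Here $c_3,c_4$ are sufficiently large, depending only on $d$, $p_G$ and $p_H$,
and $c_5,c_6>0$ are arbitrary. Put $p=\min\{p_G,p_H\}$ and
$r_n=n^{-2p/(2p+d+1)}$. Then the following holds for a constant $c_7$ which
does not depend on $n$.

\smallskip\noindent
a) For all $n\ge k+1$,
\[
\EXP\int|m_n-m|^2\,d\PROB_V\le c_7\cdot(\log n)^2\cdot r_n .
\]
b) For all $n\ge k+1$ and $t>n+k$,
\[
\EXP\big\{|Y_t-m_n(V_t)|^2\big\}\le
\min_{g:\X\to\R}\EXP\big\{|Y_t-g(V_t)|^2\big\}+c_7\cdot(\log n)^2\cdot r_n .
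\]
c) For all $n\ge2k+2$,
\[
\EXP\big\{|Y_{n+1}-m_{n-k}(V_{n+1})|^2\big\}\le
\min_{g:\X\to\R}\EXP\big\{|Y_{n+1}-g(V_{n+1})|^2\big\}
+2c_7\cdot(\log n)^2\cdot r_n .
\]
\end{theorem}

Theorem 1 of Kohler and Krzy\.zak (2020) is the inequality in b), with
$(\log n)^6$, written for $t=n+1$. Their definition of the estimate, like ours,
admits any minimizer of (\ref{eqLS}). The next result shows that the range
$t>n+k$ then contains every future time at which such an inequality can be
guaranteed.

\begin{proposition}
\label{pr1}
Let $G=H=0$ and $\epsilon_t=0$, and let $X_t$ be uniform on $[0,1]^d$, so that
the minimal prediction error is zero. Let $K_{n,1}\ge d+5$, $K_{n,2}\ge2$ and
$n\ge k+1$. Then (\ref{eqLS}) has a minimizer for which, almost surely,
\[
|Y_t-m_n(V_t)|\ge\min\{1,\beta_n\}\qquad(t=n+1,\dots,n+k).
\]
\end{proposition}

\noindent\textbf{Remark 1.}
We make no claim as to whether a special rule for choosing the minimizer, or a
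further assumption on the noise, would give b) at $t=n+1$. Part c) gives a
one-step forecast with the full rate without either.

\medskip
\noindent\textbf{Remark 2.}
The minimum of (\ref{eqLS}) need not be attained for the proof to work. If
$\tilde m_n$ only comes within $1$ of the infimum, then $1$ is added to the
right-hand side of (\ref{eqComp}) below, and Theorem \ref{th1} remains true.

\section{Proofs}
\label{se4}

\subsection{An auxiliary result from empirical process theory}

\begin{lemma}
\label{le1}
Let $(V_i,\epsilon_i)$, $i=1,\dots,N$, be i.i.d.\ pairs with
$\EXP\{\epsilon_i^2\}<\infty$ and $\EXP\{\epsilon_i|V_i\}=0$. Let $\U$ be a set
of functions bounded in absolute value by $b>0$, which has at most $\Pi$
different restrictions to any $N$ points. Then, with
$B=3b+8\max_i|\epsilon_i|$,
\[
\EXP\sup_{u\in\U}\sum_{i=1}^N
\Big(\int u^2\,d\PROB_{V_1}-2u(V_i)^2+4\epsilon_iu(V_i)\Big)
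\le\frac12\,\EXP\{B^2\}\cdot\log\Pi .
\]
\end{lemma}

\begin{proof}
Write $u_i=u(V_i)$ and $\xi_i=3u_i^2-8\epsilon_iu_i$, and let primes refer to
an independent copy of the sample. Since
$\int u^2\,d\PROB_{V_1}=\EXP\{(u_i')^2-4\epsilon_i'u_i'\}$, Jensen's inequality
bounds the left-hand side by
\[
\frac12\,\EXP\sup_{u\in\U}\sum_{i=1}^N
\big(\xi_i'-\xi_i-(u_i')^2-u_i^2\big).
\]
Exchanging the $i$-th pair with its copy changes the sign of $\xi_i'-\xi_i$ and
preserves $(u_i')^2+u_i^2$. So we may multiply the differences by independent
uniform signs $\zeta_i$. Splitting the supremum into two parts with the same
distribution gives the bound $\EXP\sup_uS_u$, where
$S_u=\sum_i(\zeta_i\xi_i-u_i^2)$.

Condition on the sample and put $\lambda=2/B^2$. As $|\xi_i|\le B|u_i|$, we
have $\cosh(\lambda\xi_i)\le e^{\lambda^2\xi_i^2/2}\le e^{\lambda u_i^2}$, and
so $\EXP_\zeta e^{\lambda S_u}\le1$. There are at most $\Pi$ different
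variables $S_u$. Hence
\[
\EXP_\zeta\sup_uS_u\le\frac1\lambda\log\EXP_\zeta\sup_ue^{\lambda S_u}
\le\frac{B^2}{2}\log\Pi ,
\]
and it remains to take expectations.
\end{proof}

\subsection{Approximation results for neural networks}
A \emph{program} with $\rho$ registers acts on a state $\theta\in\R^\rho$. The
initial state is an affine function of the input. The program then executes a
fixed list of instructions
\[
\mbox{if }\ell(\theta)\ge0\mbox{ then }\theta\leftarrow A(\theta),
\]
each with its own affine maps $\ell:\R^\rho\to\R$ and $A:\R^\rho\to\R^\rho$.
The output is a real affine function of the final state. The \emph{length} of
the program is the number of instructions. Unconditional assignments are the
case $\ell=0$, and a program can be lengthened by instructions which do
nothing. All loops below have a fixed number of rounds and only abbreviate
lists of instructions.

\begin{lemma}
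\label{le2}
On any finite set of inputs, a program with $\rho$ registers and length
$L\ge1$ coincides with a network in $\Net(3\rho+1,L)$.
\end{lemma}

\begin{proof}
Each instruction meets only finitely many states $\theta$. Adding a small
positive constant to $\ell$ makes $\ell(\theta)\ne0$ for all of them, without
changing the outcome of the test. For large $\lambda$ the new state then equals
\[
\sigma(\theta)-\sigma(-\theta)
+\sigma\big(\lambda\ell(\theta)+A(\theta)-\theta\big)
-\sigma\big(\lambda\ell(\theta)\big),
\]
where scalars are added to every component. Indeed, the last two terms together
give $A(\theta)-\theta$ if $\ell(\theta)>0$, and zero if $\ell(\theta)<0$. This
is one layer of $3\rho+1$ neurons followed by a linear map, which we merge into
the next affine map.
\end{proof}

\begin{lemma}
\label{le3}
Let $R_0,\dots,R_{B-1}\in\R^r$, let $\tau:\{0,\dots,N-1\}\to\{0,\dots,B-1\}$,
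and put $S=\lceil\sqrt N\rceil$. Given a register containing
$j\in\{0,\dots,N-1\}$, one can compute $R_{\tau(j)}$ with $r+2$ further
registers and $S+SB+B$ instructions, leaving all other registers unchanged.
\end{lemma}

\begin{proof}
Extend $\tau$ by zero and store its values as the digits, in base $B$, of the
numbers
\[
w_a=\sum_{i=0}^{S-1}\tau(aS+i)\,B^{-i-1}\in[0,1)\qquad(a=0,\dots,S-1).
\]
Use registers $i,w\in\R$ and $R\in\R^r$ as follows.
\begin{enumerate}
\item Set $(i,w)\leftarrow(j,w_0)$. For $a=1,\dots,S-1$: if $i\ge S$ then
$(i,w)\leftarrow(i-S,w_a)$.
\item Repeat $S$ times the instruction ``if $i\ge1$ then
$(i,w)\leftarrow(i-1,Bw)$'', each time followed by $B-1$ copies of ``if
$w\ge1$ then $w\leftarrow w-1$''.
\item For $b=0,\dots,B-1$: if $w\ge b/B$ then $R\leftarrow R_b$.
\end{enumerate}
After the first part, $w=w_a$, where $j=aS+i$ and $0\le i<S$. The second part
deletes the first $i$ digits of $w$, so that the leading digit becomes
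$\tau(j)$. The third part reads this digit.
\end{proof}

\begin{lemma}
\label{le4}
Let $f:\R^D\to\R$ be $(p,C)$-smooth, where $p=q+s$ with $q\in\N_0$ and
$s\in(0,1]$. Let $\gamma>0$ and $r=\binom{D+q}{D}$. For every $L\in\N$ there is
a program $\hat f$ with $D+2r+3$ registers and length $L$ such that
\[
\|f-\hat f\|_{\infty,[-\gamma,\gamma]^D}\le c_8\cdot L^{-2p/D},
\]
where $c_8$ does not depend on $L$.
\end{lemma}

\begin{proof}
After an affine change of variables, which alters $C$, we may work on
$\Omega=[0,1]^D$. Write $\|\cdot\|=\|\cdot\|_{\infty,\Omega}$. We identify
polynomials of total degree at most $q$ with their coefficient vectors in
$\R^r$.

\emph{In the first step of the proof} we expand $f$ into digits. For a
$(p,C)$-smooth function $g$, let $[g]$ be its Taylor polynomial of degree $q$
at $0$ with all coefficients rounded down to integers. Taylor's theorem gives
$\|g-[g]\|\le\kappa$ for a constant $\kappa$ which does not depend on $g$. We
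enlarge $\kappa$ so that also $\|f\|\le\kappa$. The function $g-[g]$ is again
$(p,C)$-smooth, since the derivatives of order $q$ of $[g]$ are constant. By
the chain rule, so is $y\mapsto2^pg((e+y)/2)$ for every $e\in\{0,1\}^D$.

For words $\omega$ with letters $e\in\{0,1\}^D$, define functions $f_\omega$
recursively by $f_\emptyset=f$ and
\begin{equation}
\label{eqDigit}
2^pf_\omega\Big(\frac{e+y}{2}\Big)=R_{\omega e}(y)+f_{\omega e}(y),
\end{equation}
where $R_{\omega e}$ is the rounded Taylor polynomial of the left-hand side. By
induction, every $f_\omega$ is $(p,C)$-smooth and satisfies
$\|f_\omega\|\le\kappa$. Hence $\|R_{\omega e}\|\le(2^p+1)\kappa$. Since
$\|\cdot\|$ is a norm on $\R^r$ and $R_{\omega e}\in\Z^r$, all the digits
$R_{\omega e}$ belong to \emph{one finite set}.

\emph{In the second step of the proof} we add up the first $J$ digits. On the
input $x\in\Omega$, the program starts with $(y,j,P)=(x,0,0)$, where $P$ is a
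polynomial. A \emph{zoom} consists of the $D+1$ instructions
\begin{align*}
&(y,j,P)\leftarrow\big(2y,\;2^Dj,\;P(\cdot/2)\big),\\
&\mbox{if }y^{(\nu)}\ge1\mbox{ then }
(y,j,P)\leftarrow\big(y-\mathbf{e}_\nu,\;j+2^{\nu-1},\;
P(\cdot+\mathbf{e}_\nu)\big)\qquad(\nu=1,\dots,D),
\end{align*}
where $\mathbf{e}_\nu$ is the $\nu$-th unit vector. These assignments are
affine, because a fixed substitution acts linearly on the coefficients of $P$.
For some letter $e$, a zoom replaces $y$ by $2y-e\in\Omega$, replaces $P$ by
$P((e+\cdot)/2)$, and appends the bits of $e$ to $j$. After $l$ zooms,
$j\in\{0,\dots,2^{Dl}-1\}$ therefore encodes the word $\omega$ of the letters
used. Moreover $x=\psi_\omega(y)$, where $\psi_\emptyset(y)=y$ and
$\psi_{\omega e}(y)=\psi_\omega((e+y)/2)$.

For $l=1,\dots,J$, the program zooms, looks up $R_\omega$ by Lemma \ref{le3}
with $N=2^{Dl}$, and sets $P\leftarrow P+2^{-pl}R_\omega$. By (\ref{eqDigit})
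and induction, after round $l$ we have
\[
f\circ\psi_\omega=P+2^{-pl}f_\omega .
\]
The contents $y_J$ and $P_J$ of the registers after round $J$ thus satisfy
\[
|f(x)-P_J(y_J)|\le\kappa2^{-pJ}\quad\mbox{and}\quad\|P_J\|\le2\kappa .
\]

\emph{In the third step of the proof} we evaluate $P_J$. The program zooms
$\lceil pJ\rceil$ more times, without adding digits, and outputs the constant
coefficient of $P$. This is the value of $P_J$ at a corner of a subcube of
$\Omega$ which contains $y_J$ and has side length at most $2^{-pJ}$. The bound
$\|P_J\|\le2\kappa$ controls the coefficients of $P_J$, and hence its Lipschitz
constant on $\Omega$. So the output differs from $f(x)$ by at most
$c_92^{-pJ}$, with $c_9$ independent of $x$ and $J$.

The program uses $D+1+r$ registers, and $r+2$ more for Lemma \ref{le3}. Round
$l$ takes $O(2^{Dl/2})$ instructions and the final zooms take $O(J)$, so the
length is at most $c_{10}2^{DJ/2}$. Choose the largest $J\in\N$ with
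$c_{10}2^{DJ/2}\le L$. For the finitely many $L$ for which there is none, take
$\hat f=0$.
\end{proof}

\begin{lemma}
\label{le5}
a) If $h\in\Net(K_{n,1}-d-1,L_{n,1})$ and $g\in\Net(K_{n,2}-1,L_{n,2})$ are
networks on $\R^{d+1}$, then $\Phi_{g,h}\in\F_n$.

\noindent
b) Under the assumptions of Theorem \ref{th1}, for every large $n$ there is a
nonrandom Borel function $m^*$ with $\|m^*-m\|_{\infty,\X}^2\lesssim r_n$ which
coincides on each finite subset of $\X$ with some member of $\F_n$.
\end{lemma}

\begin{proof}
a) One neuron in every layer carries the constant $1$ and supplies the biases.
In the first block, $d$ further neurons per layer carry $x_t=\sigma(x_t)$, and
the remaining neurons run $h$ on $(x_t,z_{t-1})$. This is possible because, by
induction, $z_{t-1}$ is a fixed linear function of $f^{(L_{n,1})}(t-1)$; for
$t=1$ both vanish. The second block runs $g$ on $(x_t,z_{t-1})$, reading $x_t$
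from $f^{(L_{n,1})}(t)$ and $z_{t-1}$ from $f^{(L_{n,1})}(t-1)$. At time $k+1$
the output is $g(x_{k+1},z_k)$.

b) By continuity, there is $\gamma\ge1$ such that the states $z_0,\dots,z_k$
which $H$ generates in (\ref{eqPhi}) satisfy $|z_t|\le\gamma-1$ for all inputs
in $\X$. Lemma \ref{le4} gives programs $\hat H$ and $\hat G$, of lengths
$L_{n,1}$ and $L_{n,2}$, which approximate $H$ and $G$ on
$[-\gamma,\gamma]^{d+1}$ up to an error
\[
\eta\lesssim L_{n,1}^{-2p_H/(d+1)}+L_{n,2}^{-2p_G/(d+1)}\lesssim\sqrt{r_n}.
\]
Put $m^*=\Phi_{\hat G,\hat H}$ and denote its states by $\hat z_t$. Let $n$ be
so large that $(1+C+\dots+C^k)\eta\le1$. By (\ref{eqLip}) and induction,
\[
|\hat z_t-z_t|\le\eta+C|\hat z_{t-1}-z_{t-1}|
\le(1+C+\dots+C^{t-1})\eta\le1 ,
\]
which keeps $\hat z_t$ in $[-\gamma,\gamma]$ for the next step. The same
estimate for $G$ gives $\|m^*-m\|_{\infty,\X}\le(1+C+\dots+C^k)\eta$.

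On a finite subset of $\X$, only finitely many arguments $(x_t,\hat z_{t-1})$
occur. By Lemma \ref{le2} there are networks $h$ and $g$, of depths $L_{n,1}$
and $L_{n,2}$, which agree with $\hat H$ and $\hat G$ at all these arguments.
They generate the same states, so $\Phi_{g,h}=m^*$ on the subset. Their widths
depend only on $d$, $p_H$ and $p_G$. Hence a) applies when $c_3$ and $c_4$ are
large enough.
\end{proof}

\subsection{A bound on the number of rounded networks}
We use Theorem 3 of Warren (1968): \emph{if $N\ge M$ and $P_1,\dots,P_N$ are
real polynomials in $M$ variables of degree at most $\Delta$, where
$\Delta\ge1$, then their vector of signs takes at most $(4e\Delta N/M)^M$
values in $\{-1,1\}^N$.} The same bound holds for the number of vectors
$(I_{\{P_i(\mathbf{w})\ge0\}})_{i\le N}$ with $\mathbf{w}\in\R^M$. To see this,
pick one point $\mathbf{w}$ for each such vector and add a sufficiently small
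positive constant to all the polynomials.

Let $\Gamma=\{i\beta_n/n:i=-n,\dots,n\}$, and let $Q(a)$ be the largest element
of $\Gamma$ not exceeding $T_{\beta_n}a$. Then
$|Q(a)-T_{\beta_n}a|\le\beta_n/n$.

\begin{lemma}
\label{le6}
Let $\Pi_n$ be the largest number of different restrictions of
$\{Q\circ f:f\in\F_n\}$ to $n$ points of $\X$. With the parameters of Theorem
\ref{th1}, $\log\Pi_n\lesssim nr_n$ for large $n$.
\end{lemma}

\begin{proof}
Put $L=L_{n,1}+L_{n,2}$, so that $\log n\lesssim L$ and $L^2\lesssim nr_n$. The
network has $M\lesssim L$ weights. Its evaluation at one point, over all $k+1$
time steps, applies $\sigma$ to $U\lesssim L$ real arguments.

Fix one of the $n$ points, and prescribe for each application of $\sigma$
whether it acts as the identity or as zero. For each of these $2^U$
prescriptions, the $U$ arguments and the output become polynomials in the
weights of degree at most $U+1$. List the arguments, and the differences
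between the output and the elements of $\Gamma$, for all prescriptions and all
points. The list has $N=n2^U(U+2n+1)$ entries, and $N\ge M$ for large $n$.

Suppose we know which entries are nonnegative at a given weight vector. Going
through the neurons in the order of evaluation, we can then read off the true
prescription at each point, and after that the value of $Q\circ f$. Warren's
bound therefore gives
\[
\log\Pi_n\le M\log\big(4e(U+1)N\big)\lesssim L\cdot(L+\log n)\lesssim nr_n .
\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\emph{In the first step of the proof} we reduce the theorem to part a) for
large $n$. If $t>n+k$, then $V_t$, $\epsilon_t$ and $\D_n$ are independent, so
\[
\EXP\big\{|Y_t-m_n(V_t)|^2\big\}
=\EXP\{\epsilon_t^2\}+\EXP\int|m_n-m|^2\,d\PROB_V .
\]
The minimum in b) equals $\EXP\{\epsilon_t^2\}$, and hence a) implies b). Part
c) follows from b) with sample size $n-k\ge n/2$ and $t=n+1$. Since $m$ is
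bounded on $\X$ and $|m_n|\le\beta_n$, finitely many $n$ can be absorbed into
$c_7$. Finally, put $\hat u=Q\circ\tilde m_n-m$. As
$|m_n-m|\le|\hat u|+\beta_n/n$, it suffices to show for large $n$ that
\begin{equation}
\label{eqGoal}
\EXP\int\hat u^2\,d\PROB_V\lesssim(\log n)^2\cdot r_n .
\end{equation}
All sums below run over $t=k+1,\dots,n$.

\emph{In the second step of the proof} we use the least squares property. Let
$m^*$ be the function from Lemma \ref{le5} b). For every sample, some member of
$\F_n$ agrees with $m^*$ at $V_{k+1},\dots,V_n$. Therefore
\begin{equation}
\label{eqComp}
\sum_t|Y_t-\tilde m_n(V_t)|^2\le\sum_t|Y_t-m^*(V_t)|^2 .
\end{equation}
That member depends on the sample, but $m^*$ does not. So the right-hand side
has expectation at most
$(n-k)\big(\EXP\{\epsilon_1^2\}+\|m^*-m\|_{\infty,\X}^2\big)$.

For all real $y$ and $a$ we have
\[
|y-Q(a)|^2\le|y-a|^2+4\beta_n^2/n+4y^2I_{\{|y|>\beta_n\}} .
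\]
Indeed, if $|y|\le\beta_n$, then truncation does not move $a$ away from $y$,
and rounding changes the square by at most $4\beta_n^2/n$. Otherwise
$|y-Q(a)|\le2|y|$. By (\ref{eqNoise}) and the boundedness of $m$, we have
$\EXP\{e^{c_1Y_t^2/2}\}<\infty$, and so
\[
\EXP\big\{Y_t^2I_{\{|Y_t|>\beta_n\}}\big\}
\lesssim e^{-c_1\beta_n^2/4}\lesssim1/n .
\]
Since $Y_t-Q(\tilde m_n(V_t))=\epsilon_t-\hat u(V_t)$, these bounds give
\begin{equation}
\label{eqEmp}
\EXP\sum_t\big(\hat u(V_t)^2-2\epsilon_t\hat u(V_t)\big)
=\EXP\sum_t\big(|Y_t-Q(\tilde m_n(V_t))|^2-\epsilon_t^2\big)
\lesssim nr_n+\beta_n^2+1\lesssim nr_n .
\end{equation}

\emph{In the third step of the proof} we pass from the sample to $\PROB_V$.
Split the indices $t$ into their $k+1$ residue classes modulo $k+1$. Within a
class the windows are disjoint, so the pairs $(V_t,\epsilon_t)$ are i.i.d. We
apply Lemma \ref{le1} to each class, with
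\[
\U=\{Q\circ f-m:f\in\F_n\},\qquad b=\beta_n+\|m\|_{\infty,\X},\qquad\Pi=\Pi_n .
\]
By Jensen's inequality,
$\EXP\max_{1\le t\le n}\epsilon_t^2\le
c_1^{-1}\log\big(n\,\EXP\{e^{c_1\epsilon_1^2}\}\big)$, and thus
$\EXP\{B^2\}\lesssim(\log n)^2$. Since $\hat u\in\U$ for every sample, adding
the $k+1$ bounds and using Lemma \ref{le6} yields
\begin{equation}
\label{eqDev}
\EXP\sum_t\Big(\int\hat u^2\,d\PROB_V-2\hat u(V_t)^2
+4\epsilon_t\hat u(V_t)\Big)\lesssim(\log n)^2\cdot nr_n .
\end{equation}
Add twice (\ref{eqEmp}) to (\ref{eqDev}) and divide by $n-k$. This proves
(\ref{eqGoal}). \hfill$\Box$

\appendix
\section{Proof of Proposition \ref{pr1}}
Almost surely, $\delta=\min_{1\le i<n}|X_i^{(1)}-X_n^{(1)}|$ is positive. The
hat function
\[
\Lambda(x)=\sigma(a+1)-2\sigma(a)+\sigma(a-1),
\qquad a=(x^{(1)}-X_n^{(1)})/\delta,
\]
is nonnegative, equals $1$ at $X_n$, and vanishes at $X_1,\dots,X_{n-1}$. Put
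$h(x,z)=\sigma(z)+\Lambda(x)$ and $g(x,z)=\sigma(z)$. Nonnegative values pass
unchanged through further layers, so $h\in\Net(4,L_{n,1})$ and
$g\in\Net(1,L_{n,2})$. By Lemma \ref{le5} a), the function
$\tilde m_n=\Phi_{g,h}$ belongs to $\F_n$, and
\[
\tilde m_n(V_t)=\Lambda(X_{t-1})+\dots+\Lambda(X_{t-k}).
\]
For $k+1\le t\le n$ this equals $0=Y_t$, so $\tilde m_n$ minimizes
(\ref{eqLS}). For $n<t\le n+k$ the sum contains $\Lambda(X_n)=1$, whereas
$Y_t=0$. \hfill$\Box$

\end{document}
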